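# Forward variable selection with dependent covariates: a sharp bound on the number of false positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward selection with the continuous ranked probability score (CRPS) is known to return exactly the signal variables, at the population level, when the covariates are independent. We extend this result to dependent covariates without restricting the form of the response. Let $s$ be the number of signal variables, and suppose that every incomplete set of them can be improved, by a fraction $\delta$ of the total risk reduction, by adding one more. We bound the number of selected noise variables in terms of $s$, $\delta$ and a constant $\eta$ of the covariate distribution, and we show that none is selected if $\eta^2\le\delta$. The constant is zero under independence and finite for every non-singular Gaussian copula.

For normal covariates whose signal variables have bounded variance inflation factors, we prove that the worst-case number of false positives is
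$$\big(\lfloor s/3\rfloor+o(1)\big)\frac{\log(1/\delta)}{\log\log(1/\delta)},\qquad\delta\to0,$$
however many covariates there are. The bound previously available for model-free forward selection is of order $1/\delta$.

## 1 Introduction

Forward selection is a natural way to make a non-parametric prediction model interpretable, since it only fits models with few covariates. Velthoen, Cai and Jongbloed [1] combine it with quantile random forests and the CRPS [2]. Their main result, Theorem 2.1 in [1], says that the population procedure selects exactly the signal variables. It assumes that the covariates are independent and that every signal variable is informative given every set of other signal variables. Dependent covariates and other loss functions are left there as open problems.

Under dependence, a noise variable can summarise several signal variables and so outperform each of them. The question then becomes how many false positives occur. For linear models this is well understood. Exact recovery holds under an irrepresentability condition [3, 4], and under sparse eigenvalue conditions the number of false positives is at most a multiple of the number of signal variables [5]. A basic tool in that setting is the bound of [6] on the joint gain of several variables in terms of their individual gains. That bound fails in the presence of interactions.

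Less is known without a model. The closest result is Theorem 6.1 of Azadkia and Chatterjee [7], whose criterion is a weighted CRPS. They assume that every insufficient set of covariates can be improved by at least $\delta$, and prove that their procedure FOCI finds a sufficient set. Analogous theorems for other criteria are given in [8] and [9]. The assumption limits the population procedure to order $1/\delta$ steps, and [7] asks for a guarantee that the selected set is small. For mutual information, [10] obtains exact recovery by assuming that some signal variable always beats every noise variable, and verifies this for polyforests.

In this paper we show that, for a broad class of covariate distributions, an informative noise variable makes some signal variable informative once it has been selected. Consequently the gains must grow faster than geometrically along a run of false positives. This gives a theorem that contains Theorem 2.1 of [1] and reduces the order $1/\delta$ to $\log(1/\delta)/\log\log(1/\delta)$ on this class. For normal covariates we show that this order is attained, and we find the leading constant.

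Section 2 gives the set-up and the general theorem. Section 3 determines the worst case for normal covariates, and Section 4 treats estimated risks. We close with a discussion in Section 5.

## 2 Forward selection

Let $\mathbf X=(X_1,\dots,X_d)$ and $\mathbf X^J=(X_j)_{j\in J}$. Fix a set $J^*$ of $s\ge1$ *signal* variables, and call the others *noise* variables. A *response* is a variable $Y=h(\mathbf X^{J^*},\epsilon)$, with $h$ measurable, $\epsilon$ independent of $\mathbf X$ and $\mathbb E|Y|<\infty$. Its CRPS risk is
$$R(J)=\mathbb E\int\big(\mathbb 1(Y\le z)-F_{Y|\mathbf X^J}(z|\mathbf X^J)\big)^2\,dz .$$
The function $\xi(z)=\mathbb 1(Y\le z)-\mathbb 1(0\le z)$ is a square integrable random element of $\mathcal H=L^2(\mathbb R)$. Write $\xi_J=\mathbb E[\xi|\mathbf X^J]$ and $\|\cdot\|^2=\mathbb E\|\cdot\|_{\mathcal H}^2$. Then $R(J)=\|\xi-\xi_J\|^2$, so that, as in [1],
$$R(J)-R(J')=\|\xi_{J'}-\xi_J\|^2\quad\text{for }J\subseteq J'.\tag{2.1}$$
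Moreover, $R(J)=R(J^*)$ whenever $J\supseteq J^*$.

Let $\Delta(j|J)=R(J)-R(J\cup\{j\})$ be the *gain* of $j$. Forward selection starts from $J_0=\emptyset$, and step $t$ forms $J_{t+1}$ by adding to $J_t$ a new variable of largest gain. Ties are broken arbitrarily. The output $J^o$ is the first $J_t$ of minimal risk, and $N=|J^o\setminus J^*|$ is the number of false positives. Put
$$\gamma(J)=\max_{j\in J^*}\Delta(j|J),\qquad \Delta_*=R(\emptyset)-R(J^*),\qquad \delta=\min_{I\subsetneq J^*}\frac{\gamma(I)}{\Delta_*}.$$
We assume $\Delta_*>0$ and call $\delta$ the *margin*. It does not involve the noise variables.

Dependence enters through one constant. Call $(J,J')$ a *noise extension* if $J\subseteq J'$ and $J'\setminus J$ contains only noise variables. Let $\eta(J,J')$ be the smallest non-negative constant such that
$$R(J)-R(J')\le\eta(J,J')\,\gamma(J')\quad\text{for every response},\tag{2.2}$$
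and let it be infinite if there is none. Note that the right side is evaluated after the noise variables have been added. The *transfer constant* is
$$\eta=\max\sum_i\eta(K_i,K_i'),$$
where the maximum is over all chains of noise extensions with $K_1\subseteq K_1'\subseteq K_2\subseteq K_2'\subseteq\cdots$. It depends only on $J^*$ and the law of $\mathbf X$. Theorem 2.2 gives explicit bounds for it.

**Theorem 2.1.** *Suppose that $\eta<\infty$ and $\delta>0$.*

1. *Every $J\not\supseteq J^*$ satisfies $\gamma(J)\ge\delta\Delta_*/(1+\eta)$. Hence $J^*$ is the unique smallest set of minimal risk, and $J^o$ is the first forward set that contains it.*
2. *If $\eta^2\le\delta$, then $J^o=J^*$.*
3. *In general, either $N=0$ or*
$$N\log\frac N\eta\le(s-1)\log\frac{1+\eta}{\delta}.$$

*Proof.* Divide $R$ by $\Delta_*$, so that the gains along the path sum to one. Let $J\not\supseteq J^*$, put $I=J\cap J^*$, and let $j$ attain $\gamma(I)$. By (2.1) and (2.2),
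$$\delta\le R(I)-R(J\cup\{j\})=R(I)-R(J)+\Delta(j|J)\le(1+\eta)\gamma(J).$$
This proves part 1.

Let $g_t=R(J_t)-R(J_{t+1})$. For $0\le i\le s$, let $t_i$ be the first $t$ with $|J_t\cap J^*|=i$. Then $J^o=J_{t_s}$ and
$$\delta/(1+\eta)\le\gamma(J_t)\le g_t\le1\quad\text{for }t<t_s.\tag{2.3}$$
For $i<s$, call the steps $t_i,\dots,t_{i+1}-1$ *round $i$*. It consists of $n_i\ge0$ noise steps followed by one signal step. Let $c_i=g_{t_i}$ be its first gain, and put $c_s=0$. Thus $\gamma(J_{t_i})\le c_i$ for all $i\le s$.

For a noise step $t$, write $\eta_t=\eta(J_t,J_{t+1})$. Then
$$g_t\le\eta_t\gamma(J_{t+1})\le\eta_tg_{t+1},\qquad\sum_{\text{noise steps}}\eta_t\le\eta.\tag{2.4}$$
Next, let $j$ be the signal variable that closes round $i$. The pair $(J_{t_i}\cup\{j\},J_{t_{i+1}})$ is a noise extension, and $\Delta(j|J_{t_i})\le c_i$. Therefore
$$R(J_{t_i})-R(J_{t_{i+1}})\le c_i+\eta c_{i+1}.\tag{2.5}$$
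If $n_i\ge1$, the left side is at least $c_i+g_{t_{i+1}-1}$, so $g_{t_{i+1}-1}\le\eta c_{i+1}$. Since $c_s=0$, it follows that $n_{s-1}=0$.

For part 2, suppose that there is a noise step, and let $t$ be the first. Then $J_t\subsetneq J^*$, so $\delta\le g_t\le\eta g_{t+1}$. We also have $g_{t+1}\le\eta g_{t+2}$. This follows from (2.4) if step $t+1$ is a noise step, and from the preceding paragraph otherwise. As $g_{t+2}<1$, we obtain $\delta<\eta^2$.

For part 3, multiply the inequalities (2.4) within one round. By (2.3), the product of the $\eta_t$ in that round is at least $\delta/(1+\eta)$. At most $s-1$ rounds contain noise steps, so the inequality of arithmetic and geometric means gives
$$\Big(\frac{\delta}{1+\eta}\Big)^{s-1}\le\prod_{\text{noise steps}}\eta_t\le\Big(\frac\eta N\Big)^N.\qquad\square$$

Let $Q$ be the set of noise variables.

**Theorem 2.2.** *The transfer constant satisfies the following bounds, in which $\ell=\sum_{j\in J^*}\ell_j$.*

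1. *If $\mathbf X^Q$ is independent of $\mathbf X^{J^*}$, then $\eta=0$.*
2. *Let $\mathbf X$ be normal with non-singular correlation matrix $\Sigma$, and let $\Sigma_*$ be the block of the signal variables. Put $\ell_j=\big((\Sigma^{-1})_{jj}-(\Sigma_*^{-1})_{jj}\big)^{1/2}$. Then $\eta\le\ell^2(1+\ell^2)$.*
3. *Let $\mathbf X^{J^*}$ have any distribution, and suppose that*
$$\mathbf X^Q=\Omega^{1/2}\Big(\sum_{j\in J^*}\varphi_j(X_j)+Z\Big),\tag{2.6}$$
*where $\Omega$ is positive definite and $Z$ is a standard normal vector independent of $\mathbf X^{J^*}$. If each $\varphi_j:\mathbb R\to\mathbb R^Q$ has finite Euclidean total variation $\ell_j$, then $\eta\le\ell^2e^{\ell^2}$.*

*Proof.* In case 1 we have $\xi_J=\xi_{J\cap J^*}$, so the left side of (2.2) vanishes. In case 2, standardise the covariates. Regressing $\mathbf X^Q$ on $\mathbf X^{J^*}$ gives (2.6) with $\varphi_j(x)=a_jx$, and block inversion of $\Sigma$ gives $|a_j|=\ell_j$. We can therefore treat cases 2 and 3 together.

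Let $\Pi_K$ be the orthogonal projection onto the span of the columns of $\Omega^{1/2}$ indexed by $K\cap Q$. For a noise extension $(J,J')$, put
$$\Pi=\Pi_{J'}-\Pi_J,\qquad U_j=\Pi\varphi_j(X_j),\qquad U=\sum_jU_j,\qquad W=U+\Pi Z.$$
Then $\sigma(\mathbf X^{J'})=\sigma(\mathbf X^J,W)$. The vector $\Pi Z$ is standard normal on the range of $\Pi$ and independent of $(\mathbf X^{J^*},\mathbf X^J)$. Given $\mathbf X^J$, Bayes' formula yields $\xi_{J'}=G(W)$ for the smooth function
$$G(w)=\frac{\mathbb E[\xi_{J^*}e^{-|w-U|^2/2}\,|\,\mathbf X^J]}{\mathbb E[e^{-|w-U|^2/2}\,|\,\mathbf X^J]}.$$
Differentiate in orthonormal coordinates on the range of $\Pi$. Since $U_j$ is a function of $X_j$ alone,
$$\partial_lG(W)=\operatorname{Cov}(\xi_{J^*},U^{(l)}|\mathbf X^{J'})=\sum_{j\in J^*}\operatorname{Cov}(\xi_{J'\cup\{j\}},U_j^{(l)}|\mathbf X^{J'}).$$
Suppose that $\operatorname{tr}\operatorname{Cov}(U_j|\mathbf X^{J'})\le\sigma_j^2$ almost surely, for constants $\sigma_j\ge0$. The Cauchy–Schwarz and Minkowski inequalities and (2.1) give
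$$\sum_l\|\partial_lG(W)\|^2\le\Big(\sum_j\sigma_j\Big)^2\gamma(J').$$
Suppose also that the law of $W$ given $\mathbf X^J$ satisfies the Poincaré inequality $\operatorname{Var}f\le C\,\mathbb E|\nabla f|^2$. Applying it to each coordinate of $G$ in $\mathcal H$ gives
$$\eta(J,J')\le C\Big(\sum_j\sigma_j\Big)^2.\tag{2.7}$$

In case 2 we may take $\sigma_j=|\Pi a_j|$. The conditional law of $W$ is normal with covariance at most $(1+\ell^2)\mathrm{Id}$, so the Gaussian Poincaré inequality [11] gives $C=1+\ell^2$.

In case 3, let $\sigma_j$ be the total variation of $\Pi\varphi_j$. The conditional law of $W$ is a mixture of laws $N(u,\mathrm{Id})$ whose centres lie in a set of diameter at most $\ell$. We use the mixture argument of [12]. For each component, $\operatorname{Var}_uf\le\mathbb E_u|\nabla f|^2$. For two components, Cauchy–Schwarz gives $(\mathbb E_{u'}f-\mathbb E_uf)^2\le(e^{|u-u'|^2}-1)\operatorname{Var}_uf$. The law of total variance then gives $C=e^{\ell^2}$.

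Finally, the projections $\Pi$ belonging to the members of a chain are mutually orthogonal. The constants $\sigma_{j,i}$ of the $i$th member therefore satisfy $\sum_i\sigma_{j,i}^2\le\ell_j^2$. In case 3 this follows from Minkowski's inequality applied to the increments of $\varphi_j$ over a common partition. A further application gives $\sum_i(\sum_j\sigma_{j,i})^2\le\ell^2$, and summing (2.7) completes the proof. $\square$

*Remark 2.1.* The assumptions of Theorem 2.1 in [1] give $\eta=0$ and $\Delta(j|I)>0$ for all $I\subsetneq J^*$ and all $j\in J^*\setminus I$. That theorem is thus a special case of part 2 of Theorem 2.1. We need only one such $j$ for each $I$; an assumption of this form also appears in [13]. Injective measurable transformations of single covariates do not change $\eta$, so case 2 covers Gaussian copulas. In that case $\ell_j^2$ is the increase in the variance inflation factor of $X_j$ caused by the noise variables.

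*Remark 2.2.* Examples can be built from the squared error. Let $f$ be a square integrable function of $\mathbf X^{J^*}$, and let $f_B$ be its truncation to $[-B,B]$. Take $Y\in\{0,1\}$ with $\mathbb P(Y=1|\mathbf X)=\frac12+f_B/(2B)$. For every $J$,
$$4B^2\big(R(\emptyset)-R(J)\big)=\operatorname{Var}\mathbb E[f_B|\mathbf X^J]\to\operatorname{Var}\mathbb E[f|\mathbf X^J]\quad\text{as }B\to\infty.$$
So strict inequalities between squared error gains for $f$ carry over to CRPS gains for $Y$ when $B$ is large, and the margins converge.

*Remark 2.3.* The condition $\eta^2\le\delta$ is sharp up to a constant. Let $X_1,X_2,Z$ be independent standard normal, and put
$$X_3=a(X_1+X_2)+Z,\qquad r=\frac{a^2}{1+2a^2},\qquad f=X_1X_2+r(X_1+X_2).$$
At the first step each signal variable gains $r^2$, while $X_3$ gains at least $2r^2$. Hence $J^o\ne J^*$. Here $\delta=r^2/(1+2r^2)$ and $\ell=2|a|$, so $\eta^2\le(16+o(1))\delta$ as $a\to0$.

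*Remark 2.4.* Some condition on the covariates is necessary. Take independent uniform signs $A_1,A_2,B_1,B_2$ and signal variables $X_j=2A_j+B_j$ for $j=1,2$. Let $f=A_1+A_2+B_1B_2$, so that $\delta=1/3$. Let $X_3=A_1+A_2$ and $X_q=B_1B_2+Z_q$ for $q\ge4$, with independent standard normal $Z_q$. Then $X_3$ is selected first. Afterwards both signal variables have gain zero, while every remaining $X_q$ has positive gain. Thus $N=d-2$.

*Remark 2.5.* The proofs apply to any square integrable function $\xi$ of $Y$ with values in a separable Hilbert space. They therefore cover the squared error, kernel scores and the population criteria of [7] and [8]. Also, part 3 of Theorem 2.1 uses the margin only through the lower bound on $g_t$. If one assumes instead, in the manner of [7], that every $J\not\supseteq J^*$ admits some gain of at least $\beta>0$, then part 3 holds with $\Delta_*/\beta$ in place of $(1+\eta)/\delta$.

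## 3 Forward selection with normal covariates

Fix $s\ge1$ and $\lambda\in(0,1)$. Consider all non-singular normal vectors $\mathbf X$, of any dimension, with standardised coordinates and
$$\operatorname{Var}(X_j\,|\,X_i,\ i\ne j)\ge\lambda\quad\text{for }j\in J^*.\tag{3.1}$$
Let $N_{s,\lambda}(\delta)$ be the largest value of $N$ over these vectors, over all responses with margin at least $\delta$, and over all ways of breaking ties. Write $L=\log(1/\delta)$.

**Theorem 3.1.** *As $\delta\to0$,*
$$N_{s,\lambda}(\delta)=\big(\lfloor s/3\rfloor+o(1)\big)\frac{L}{\log L}.$$

The constant arises because two signal variables cannot sustain a long run of false positives, whereas three can. We prove the upper bound in Sections 3.2 and 3.3, and the lower bound in Section 3.4.

### 3.1 Intermezzo: Hermite expansions

We use the following standard facts; see Chapters 2–4 of [14]. Let $Z$ be a standard normal vector, and let $f(Z)$ be square integrable with values in a separable Hilbert space. Then $f(Z)$ is an orthogonal sum of components of pure Hermite degree $k\ge0$. Conditioning on a vector $W$ that is jointly normal with $Z$ preserves the degree. With $M=\operatorname{Cov}(\mathbb E[Z|W])$,
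$$\|\mathbb E[f(Z)|W]-\mathbb Ef(Z)\|^2=\Phi(M):=\sum_{k\ge1}\Phi_k(M),\qquad\Phi_k(M)=\langle T_k,M^{\otimes k}T_k\rangle,\tag{3.2}$$
where the tensors $T_k$ depend only on $f$. Each $\Phi_k$ is homogeneous of degree $k$. On positive semidefinite matrices it is non-negative and non-decreasing for the semidefinite order $\preceq$.

Let $H_k$ be the orthonormal Hermite polynomials in one variable. If $(Z,W)$ is a normal pair with standard marginals and correlation $r$, then $\mathbb E[H_k(Z)|W]=r^kH_k(W)$. With $b_k(a;p)=\binom ka p^a(1-p)^{k-a}$, the addition formula reads
$$H_k\big(\sqrt p\,x+\sqrt{1-p}\,y\big)=\sum_{a=0}^kb_k(a;p)^{1/2}H_a(x)H_{k-a}(y).\tag{3.3}$$

### 3.2 Two signal variables

**Lemma 3.1.** *Let $Z$ be two-dimensional, and let $M\succeq0$ have largest eigenvalue $m>0$. Suppose that $u_1u_1^T+u_2u_2^T\succeq\kappa\,\mathrm{Id}$ with $0<\kappa\le1$, and that $A_i=M+u_iu_i^T\preceq\mathrm{Id}$ for $i=1,2$. Put $\rho=(1+\kappa^2/(8m))^{1/2}$. Then*
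$$\max\big\{\Phi(\rho M),\ \Phi(\tfrac{\kappa m}2\mathrm{Id})\big\}\le\max\{\Phi(A_1),\Phi(A_2)\}.$$

*Proof.* Let $v,v'$ be orthonormal eigenvectors of $M$ with $Mv=mv$. For some $i$ we have $(u_i^Tv')^2\ge\kappa/2$. Then
$$\det A_i\ge\det(mvv^T+u_iu_i^T)\ge\kappa m/2.$$
Since $A_i\preceq\mathrm{Id}$, this gives $A_i\succeq\frac{\kappa m}2\mathrm{Id}$, which bounds the second term.

For the first term, assume that $M$ is invertible. Choose a basis $p,q$ such that $A_i=x_ipp^T+y_iqq^T$ for both $i$. Let
$$G=\sqrt{x_1x_2}\,pp^T+\sqrt{y_1y_2}\,qq^T$$
be the geometric mean of $A_1$ and $A_2$; see [15]. The function $\Phi_k(xpp^T+yqq^T)$ is a polynomial in $(x,y)$ with non-negative coefficients. Comparing monomials gives $\Phi_k(G)\le\frac12(\Phi_k(A_1)+\Phi_k(A_2))$. Appendix A shows that $G\succeq\rho M$, using only $m\le1$ and the condition on the $u_i$. Hence
$$\Phi_k(\rho M)\le\tfrac12\big(\Phi_k(A_1)+\Phi_k(A_2)\big).$$
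For singular $M$, apply this to $M+\varepsilon v'v'^T$ and let $\varepsilon\downarrow0$. Summing over $k$ finishes the proof. $\square$

Condition (3.1) gives $\ell^2\le s^2/\lambda$. From here to the end of Section 3.3, $\eta\ge1$ denotes an upper bound for the transfer constant that depends only on $s$ and $\lambda$, and implied constants depend only on $s$ and $\lambda$. We normalise $\Delta_*=1$ and keep the notation of the proof of Theorem 2.1.

**Lemma 3.2.** *Fix a round $i\le s-2$, and put $J=J_{t_i}$ and $\Psi_t=R(J)-R(J_t)$. The number of $t\in(t_i,t_i+n_i]$ with $\Psi_t>4\eta c_{i+2}$ is $O(L^{2/3})$.*

*Proof.* Call this set of indices $\mathcal T$. Let $j_1,j_2$ be the signal variables that close rounds $i$ and $i+1$. Put $\xi'=\xi_{J\cup\{j_1,j_2\}}$ and $J^+=J_{t_{i+2}}$. By (2.2), $\|\xi_{J^+}-\xi'\|^2\le\eta c_{i+2}$.

Let $C$ be the covariance matrix of $(X_{j_1},X_{j_2})$ given $\mathbf X^J$, and let $Z$ be $C^{-1/2}$ times the residual of this pair given $\mathbf X^J$. Regard $\xi'$ as a function of $Z$ with values in the Hilbert space of square integrable $\mathcal H$-valued functions of $\mathbf X^J$. All residuals given $\mathbf X^J$ are independent of $\mathbf X^J$, so (3.2) gives
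$$\|\mathbb E[\xi'|\mathbf X^K]-\xi_J\|^2=\Phi(M_K),\qquad M_K=\operatorname{Cov}(\mathbb E[Z|\mathbf X^K]),$$
for every $K\supseteq J$. Conditional expectation is a contraction. Hence, for $J\subseteq K\subseteq J^+$,
$$\big|\Phi(M_K)^{1/2}-(R(J)-R(K))^{1/2}\big|\le(\eta c_{i+2})^{1/2}.\tag{3.4}$$

Let $t\in\mathcal T$, write $M_t=M_{J_t}$, and let $C_t$ be the covariance matrix of the pair given $\mathbf X^{J_t}$. Adding $j_1$ or $j_2$ to $J_t$ increases $M_t$ by $u_1u_1^T$ or $u_2u_2^T$, where $u_1,u_2$ are the columns of $C^{-1/2}C_t\operatorname{diag}(C_t)^{-1/2}$. By (3.1), the diagonal entries of $C_t^{-1}$ are at most $1/\lambda$, so $C_t\succeq\frac\lambda2\mathrm{Id}$. Also $\operatorname{diag}(C_t)\preceq\mathrm{Id}$ and $C\preceq2\,\mathrm{Id}$. Therefore
$$u_1u_1^T+u_2u_2^T\succeq\kappa\,\mathrm{Id},\qquad\kappa=\lambda^2/8.$$

By (3.4), $\Phi(M_t)\ge\Psi_t/4>0$. By (3.4) and the greedy choice at step $t$, $\Phi(M_{J_t\cup\{j\}})\le\frac94\Psi_{t+1}$ for $j=j_1,j_2$. Let $m_t$ and $\rho_t$ be the quantities of Lemma 3.1 for $M_t$. That lemma gives
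$$\max\big\{\Phi(\rho_tM_t),\ \Phi(\tfrac{\kappa m_t}2\mathrm{Id})\big\}\le\tfrac94\Psi_{t+1}.\tag{3.5}$$

Put $\Lambda=L^{1/3}$, and call $t\in\mathcal T$ *slow* if $\Psi_{t+1}\le e^\Lambda\Psi_t$. For $t>t_i$ the sequence $\Psi_t$ is non-decreasing and lies in $[\delta/(1+\eta),1]$. Thus only $O(L/\Lambda)$ indices of $\mathcal T$ are not slow.

For slow $t$, (3.5) gives
$$\sum_{k\ge1}\rho_t^k\Phi_k(M_t)\le9e^\Lambda\Phi(M_t).$$
This has two consequences. First, $\rho_t\le9e^\Lambda$, so $\log(1/m_t)=O(\Lambda)$. Second, since $\rho_t^2\ge1+\kappa^2/8$, there is $k_0=O(\Lambda)$, independent of $t$, such that the degrees $k\le k_0$ contribute at least half of $\Phi(M_t)$. For slow indices $t<t'$, it follows that
$$\Psi_{t'}\le4\Phi(M_{t'})\le8\sum_{k\le k_0}\Phi_k(\mathrm{Id})\le8\Big(\frac2{\kappa m_t}\Big)^{k_0}\Phi\big(\tfrac{\kappa m_t}2\mathrm{Id}\big)\le e^{O(\Lambda^2)}\Psi_t,$$
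where the last step uses (3.5).

On the other hand, (2.2) gives $\Psi_u\le\eta g_u$ for $t_i<u\le t_i+n_i$, that is, $\Psi_{u+1}\ge(1+1/\eta)\Psi_u$. Hence $t'-t=O(\Lambda^2)$. In total, $|\mathcal T|=O(L/\Lambda+\Lambda^2)=O(L^{2/3})$. $\square$

### 3.3 Counting the false positives

*Proof of the upper bound in Theorem 3.1.* Recall that $n_{s-1}=0$. For $i\le s-2$, let $r_i$ be the number of $t\in(t_i,t_i+n_i]$ with $\Psi_t\le4\eta c_{i+2}$. These are the first $r_i$ indices of that interval, and $n_i=r_i+O(L^{2/3})$ by Lemma 3.2.

Suppose that $r=r_i-1\ge1$. By (2.4), (2.5) and the definition of $r_i$,
$$c_i(r/\eta)^r\le g_{t_i+r}\le\Psi_{t_i+r_i}\le\min\{c_i+\eta c_{i+1},\,4\eta c_{i+2}\}.$$
Let $z_i$ be the length of the possibly empty interval
$$E_i=\big(\log c_i,\ \log\min\{c_{i+1},c_{i+2}\}\big).$$
Taking logarithms gives
$$r\log(r/\eta)\le z_i+\log(4\eta).$$
If $r\ge L/\log^2L$, then $\log(r/\eta)\ge(1-o(1))\log L$. In all cases, therefore,
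$$n_i\le(1+o(1))\frac{z_i}{\log L}+o\Big(\frac L{\log L}\Big).$$

The interval $E_i$ is disjoint from $E_{i+1}$ and $E_{i+2}$, since it ends no later than they begin. It is empty for $i=s-2$, because $c_s=0$. So any point lies in at most $\lfloor s/3\rfloor$ of the intervals. By (2.3), they all lie in $[-L-\log(1+\eta),0]$. Hence $\sum_iz_i\le\lfloor s/3\rfloor L+O(1)$, and summing over the rounds proves the bound. $\square$

### 3.4 Three signal variables

Let $X_1,X_2,X_3,Z$ be independent standard normal, and put
$$U=(X_1+X_2+X_3)/\sqrt3,\qquad W_m=\sqrt m\,U+\sqrt{1-m}\,Z\quad(0<m<1).$$
We construct a function for which a slightly more precise measurement of $U$ is worth more than exact knowledge of any one $X_j$. We begin with a single degree.

**Lemma 3.3.** *Let $k\ge2$, and let $\pi_0,\dots,\pi_k$ be real numbers with $\sum_a\pi_a=1$, $\sum_aa\pi_a=k/3$ and $\pi_k=0$. Put $S_k(m)=\sum_a\pi_a^2/b_k(a;m/3)$. There is a function $f_k(X_1,X_2,X_3)$ of pure degree $k$ such that, for $j=1,2,3$ and $0<m<1$,*
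$$\mathbb E[f_k|X_j]=0,\qquad\|f_k\|^2\le4S_k(1),$$
$$\|\mathbb E[f_k|W_m]\|^2=m^k,\qquad\|\mathbb E[f_k|W_m,X_j]\|^2=m^kS_k(m).$$

*Proof.* Let $\bar X_j$ be the sum of the other two variables divided by $\sqrt2$. Then
$$U=\sqrt{1/3}\,X_j+\sqrt{2/3}\,\bar X_j,\qquad V_j:=\sqrt{2/3}\,X_j-\sqrt{1/3}\,\bar X_j$$
is an orthogonal change of variables. The $V_j$ are independent of $U$ and have pairwise correlation $-1/2$. Define
$$F_j=\sum_a\frac{\pi_a}{b_k(a;1/3)^{1/2}}H_a(X_j)H_{k-a}(\bar X_j)=\sum_{l=0}^k\beta_lH_{k-l}(U)H_l(V_j).$$
The coefficients $\beta_l$ do not depend on $j$, and $\sum_l\beta_l^2=S_k(1)$.

By (3.3), $\beta_0=\sum_a\pi_a=1$. Differentiating (3.3) at $p=1/3$ shows that $H_{k-1}(U)V_j$ is a multiple of
$$\sum_a(a-k/3)\,b_k(a;1/3)^{1/2}H_a(X_j)H_{k-a}(\bar X_j).$$
Hence $\beta_1$ is a multiple of $\sum_a(a-k/3)\pi_a=0$.

For $l\ge2$, put $w_l=1+2(-1/2)^l\ge3/4$, and set
$$f_k=H_k(U)+\sum_{l=2}^k\frac{\beta_l}{w_l}H_{k-l}(U)\sum_{i=1}^3H_l(V_i).$$
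Then $\mathbb E[f_k|U,V_j]=F_j$ for each $j$, and
$$\|f_k\|^2=1+\sum_{l\ge2}3\beta_l^2/w_l\le4S_k(1).$$
Since $\mathbb E[f_k|U]=H_k(U)$, we have $\|\mathbb E[f_k|W_m]\|^2=m^k$. Since $\pi_k=0$, we have $\mathbb E[f_k|X_j]=\mathbb E[F_j|X_j]=0$.

Finally, $\mathbb E[f_k|W_m,X_j]=\mathbb E[F_j|W_m,X_j]$. Given $X_j$, the squared correlation of $W_m$ and $\bar X_j$ is $m'=2m/(3-m)$. Thus
$$\|\mathbb E[f_k|W_m,X_j]\|^2=\sum_a\frac{\pi_a^2\,(m')^{k-a}}{b_k(a;1/3)}=m^kS_k(m).\qquad\square$$

We now combine many degrees, each adapted to one value of $m$. Fix an integer $A\ge2$ and $0<\mu\le1/(8A)$, and put $m(x)=\mu e^{x-A}$.

**Lemma 3.4.** *There is a constant $C=C(A,\mu)\ge1$ with the following property. For every large integer $\nu$ there is a centred polynomial $f(X_1,X_2,X_3)$, with degree one component $X_1+X_2+X_3$ and with $\mathbb E[f|X_j]=X_j$, such that for $1\le x\le A$ and $j=1,2,3$,*
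$$\|\mathbb E[f|W_{m(x)}]\|^2\ge C^{-1}\nu^{1/2}e^{\nu x^2/2},\qquad\|\mathbb E[f|W_{m(x)},X_j]\|^2\le C\nu^{3/2}e^{\nu x^2/2},\tag{3.6}$$
*and*
$$\log\|f\|^2\le\nu\big(A^2/2+A\log(3/\mu)\big)+C\log\nu.\tag{3.7}$$

*Proof.* Implied constants depend only on $A$ and $\mu$. For $\nu\le k\le A\nu$, let $a_k=\lfloor k\,m(k/\nu)/3\rfloor$ and $w=\lfloor\sqrt k\rfloor$. Put
$$\pi_a=\frac1{2w+1}+\frac{(k/3-a_k)(a-a_k)}{\sum_{|i|\le w}i^2}\quad\text{for }|a-a_k|\le w,$$
and $\pi_a=0$ otherwise. For large $\nu$ the support lies in $(0,k)$. These weights satisfy the conditions of Lemma 3.3, and $\sum_a\pi_a^2=O(\sqrt\nu)$.

Since $b_k(a;1/3)\ge3^{-k}$, we have $S_k(1)=O(\sqrt\nu\,3^k)$. The binomial estimate in Appendix B gives
$$S_k(m(x))=O(\nu)\exp\frac{(k-\nu x)^2}{4\nu}.\tag{3.8}$$
Let $p_k=m(0)^{-k}e^{-k^2/(2\nu)}$ and
$$f=X_1+X_2+X_3+\sum_{k=\nu}^{A\nu}\sqrt{p_k}\,f_k.$$
The weights are chosen so that
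$$p_k\,m(x)^k=e^{\nu x^2/2}\exp\Big(-\frac{(k-\nu x)^2}{2\nu}\Big).\tag{3.9}$$

Different degrees remain orthogonal after conditioning. At least $\lfloor\sqrt\nu\rfloor$ values of $k$ satisfy $|k-\nu x|\le\sqrt\nu$, which gives the first bound in (3.6). By (3.8) and (3.9), the second quantity in (3.6) is at most
$$3+O(\nu)\,e^{\nu x^2/2}\sum_ke^{-(k-\nu x)^2/(4\nu)}=O(\nu^{3/2})\,e^{\nu x^2/2}.$$
Finally, (3.9) at $x=A$ gives $p_k\le\mu^{-A\nu}e^{\nu A^2/2}$. Together with $\|f\|^2\le3+4\sum_kp_kS_k(1)$, this gives (3.7). $\square$

*Proof of the lower bound in Theorem 3.1.* We may assume $s\ge3$. Take $\mu=1/(8A)$, with $A$ so large that $1-\mu\ge\lambda$. Put
$$n=\Big\lfloor\frac{\nu(A^2-1)}{2\log(2C^2\nu)}\Big\rfloor,\qquad x_t=\Big(1+\frac{2(t-1)\log(2C^2\nu)}{\nu}\Big)^{1/2},\qquad m_t=m(x_t),$$
for $1\le t\le n$. Then $x_t\in[1,A]$, and (3.6) gives
$$\|\mathbb E[f|W_{m_{t+1}}]\|^2>\|\mathbb E[f|W_{m_t},X_j]\|^2\quad\text{for }1\le t<n.\tag{3.10}$$
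For large $\nu$ we also have $\|\mathbb E[f|W_{m_1}]\|^2>1=\|\mathbb E[f|X_j]\|^2$.

Let $\theta_0=0$ and $\theta_t=m_t/(1-m_t)$. Take independent errors $e_t\sim N(0,1/(\theta_t-\theta_{t-1}))$, independent of the signal variables, and define the noise variables
$$D_1=U+e_1,\qquad D_t=e_t-e_{t-1}\quad(2\le t\le n).$$
Standardising them does not change any risk. Observing $D_1,\dots,D_t$ is equivalent to observing $U+e_1,\dots,U+e_t$. The precision-weighted mean of these measurements is $U$ plus an independent $N(0,1/\theta_t)$ error. The deviations from this mean are independent of the mean and the signal variables jointly. So for predicting $f$, with or without $X_j$, observing $D_1,\dots,D_t$ is equivalent to observing $W_{m_t}$. The precision of $X_j$ given all other variables is $1+\theta_n/3\le1/(1-\mu)$, so (3.1) holds.

Suppose that exactly $D_1,\dots,D_t$ have been selected, with $0\le t<n$. Each $D_u$ with $u\ge t+2$ is independent of $(X_1,X_2,X_3,D_1,\dots,D_t)$ and has gain zero. By (3.10) and the line after it, $D_{t+1}$ has a strictly larger gain than each signal variable. Thus all $n$ noise variables enter before any signal variable.

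Now take $\lfloor s/3\rfloor$ independent copies of this block, and add at most two independent standard normal signal variables to reach $s$ in total. Let the target be the sum of the copies of $f$ and of the additional variables. Gains within a block do not depend on what has been selected outside it. Hence $N=\lfloor s/3\rfloor n$.

The degree one component shows that each signal variable gains at least $1$ given any set of other signal variables. The total variance is at most $s\|f\|^2$. Remark 2.2 now gives a binary response with the same $N$ and with margin at least $1/(2s\|f\|^2)$. By (3.7), this margin is at least $\delta$ for a suitable
$$\nu=(1-o(1))\frac{L}{A^2/2+A\log(24A)}.$$
Consequently
$$N_{s,\lambda}(\delta)\ge\lfloor s/3\rfloor\Big(\frac{A^2-1}{A^2+2A\log(24A)}-o(1)\Big)\frac L{\log L}.$$
Let $\delta\to0$ and then $A\to\infty$. $\square$

*Remark 3.1.* These examples satisfy every assumption of Theorem 2.1 in [1] except independence of the covariates, and the signal variables are even independent of each other. The conclusion holds for every way of breaking ties, and $\lambda$ may be arbitrarily close to one.

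## 4 Stopping with estimated risks

We return to the general setting of Section 2. Let $\hat R$ be an estimate of $R$, for instance the out-of-bag estimate of [1], and fix a threshold $\tau$. Run forward selection with $\hat R$ as long as the largest estimated gain is at least $\tau$, and call the resulting set $\hat J$. Then prune it to
$$\hat J^o=\{j\in\hat J:\ \hat R(\hat J\setminus\{j\})-\hat R(\hat J)\ge\tau\}.$$
Pruning of this kind is standard in Markov blanket discovery; see [10]. The point of the next theorem is that $\hat R$ needs to be accurate only on small sets.

**Theorem 4.1.** *Suppose that $\eta<\infty$ and $\delta>0$, and put $\beta=\delta\Delta_*/(1+\eta)$. Let $\bar N$ be the largest integer $n\ge1$ with $(2\eta/n)^n\ge(\delta/(1+\eta))^s$, or zero if there is none. Assume that*
$$|\hat R(J)-R(J)|\le\omega\le\beta/8\quad\text{for all }|J|\le s+\bar N+1,$$
*and that $2\omega<\tau\le\beta-2\omega$. Then $|\hat J|\le s+\bar N$ and $\hat J^o=J^*$.*

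*Proof.* Suppose that the current set $\hat J_t$ does not contain $J^*$ and has at most $\bar N$ noise variables. All gains up to and including this step are then estimated within $2\omega$. Since $\gamma(\hat J_t)\ge\beta$ by Theorem 2.1, the procedure continues. The selected variable has true gain at least $\gamma(\hat J_t)-4\omega\ge\gamma(\hat J_t)/2$. If it is a noise variable, (2.2) gives
$$\gamma(\hat J_t)\le2\eta(\hat J_t,\hat J_{t+1})\,\gamma(\hat J_{t+1}).$$
Over each run of consecutive noise steps so far, the product of the factors $2\eta(\hat J_u,\hat J_{u+1})$ is therefore at least $\beta/\Delta_*$. There are at most $s$ runs. If they contain $n\ge1$ steps in total, then $(2\eta/n)^n\ge(\beta/\Delta_*)^s$, so $n\le\bar N$.

By induction the procedure reaches a set containing $J^*$ with at most $s+\bar N$ elements. There all estimated gains are at most $2\omega<\tau$, so it stops. Removing a noise variable from this set leaves $R$ unchanged. Removing a signal variable $j$ increases $R$ by $\gamma(\hat J\setminus\{j\})\ge\beta$. The threshold separates the two cases. $\square$

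*Remark 4.1.* If each of these estimates has error above $\omega$ with probability at most $p$, recovery fails with probability at most $(d+1)^{s+\bar N+1}p$. For fixed $s$ and $\eta$, the required dimension is $O(\log(1/\delta)/\log\log(1/\delta))$. In [7], where the covariates are not subject to a condition like $\eta<\infty$, the corresponding dimension is $1/\delta+2$.

## 5 Summary and discussion

We have extended the population theorem of [1] to dependent covariates and to all kernel scores. Exact recovery persists while $\eta^2\le\delta$, and this condition is optimal up to a constant. Beyond it, the number of false positives is bounded in terms of $s$, $\eta$ and $\log(1/\delta)$ alone. For normal covariates, Theorem 3.1 gives the worst case up to a factor $1+o(1)$ when $s\ge3$. For $s=2$ its proof gives $O(\log^{2/3}(1/\delta))$, which we do not claim to be sharp.

Two questions remain open. First, Theorem 3.1 keeps $s$ fixed and relies on normality. We do not know the best bound when $s$ grows, or the leading constant for model (2.6). Second, Theorem 4.1 uses a threshold and assumes accurate risk estimates. It does not analyse the stopping test of [1] or the stopping rule of [7], and it does not establish the accuracy of the random forest itself.

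## Appendix A: Geometric mean calculations

We show that $G\succeq\rho M$ in Lemma 3.1. Multiply all matrices on both sides by $M^{-1/2}$. Then $M$ becomes $\mathrm{Id}$, and $A_i$ becomes $\mathrm{Id}+w_iw_i^T$ with $w_i=M^{-1/2}u_i$. The eigenvalues $\theta_1\le\theta_2$ of $w_1w_1^T+w_2w_2^T$ are at least $\kappa/m\ge\kappa$. Put
$$\alpha_i=(\det A_i)^{1/2}=(1+|w_i|^2)^{1/2},\qquad\alpha=\alpha_1+\alpha_2.$$

Since $\alpha_i$ is proportional to $\sqrt{x_iy_i}$, the matrix $\alpha_2A_1+\alpha_1A_2$ is a positive multiple of $G$. Direct expansion shows that its determinant is $\alpha_1\alpha_2(\alpha^2+\theta_1\theta_2)$ and its trace is $\alpha(1+\alpha_1\alpha_2)$. As $\det G=\alpha_1\alpha_2$, the eigenvalues $x\le y$ of $G$ satisfy
$$xy=\alpha_1\alpha_2\ge1,\qquad\frac{1+xy}{x+y}=\Big(1+\frac{\theta_1\theta_2}{\alpha^2}\Big)^{1/2}>1.$$
Hence $(x-1)(y-1)>0$, and so $x>1$. This implies $x\ge(1+xy)/(x+y)$. Finally,
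$$\alpha^2\le2(2+\theta_1+\theta_2)\le4(1+\theta_2)\le8\theta_2/\kappa.$$
Therefore $x^2\ge1+\kappa\theta_1/8\ge1+\kappa^2/(8m)=\rho^2$.

## Appendix B: Binomial calculations

We prove (3.8). Let $\mathrm{KL}(q\|p)$ be the Kullback–Leibler divergence between two Bernoulli laws. Stirling's formula gives an absolute constant $c>0$ such that
$$b_k(a;p)\ge c\,k^{-1/2}e^{-k\,\mathrm{KL}(a/k\,\|\,p)}\quad\text{for }0<a<k.$$
For $0<p,q\le1/2$, Taylor's formula in the natural parameter gives
$$\mathrm{KL}(q\|p)\le\tfrac12\max(p,q)\,(\operatorname{logit}q-\operatorname{logit}p)^2\le2\max(p,q)\log^2(q/p).$$
Take $p=m(x)/3$ and $q=a/k$ with $|a-a_k|\le\sqrt k$. For large $\nu$ we have $\max(p,q)\le\mu/2$ and $\log(q/p)=k/\nu-x+O(\nu^{-1/2})$. Since $k\le A\nu$ and $A\mu\le1/8$,
$$k\,\mathrm{KL}(q\|p)\le A\mu\nu\big(2(k/\nu-x)^2+O(1/\nu)\big)\le\frac{(k-\nu x)^2}{4\nu}+O(1).$$
Combining these bounds with $\sum_a\pi_a^2=O(\sqrt\nu)$ gives (3.8).
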